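# Exact Inference in an Arbitrary Latent Domain down to a Gap of $n^{-1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $k$ hidden clusters when affinities also depend on latent variables about which nothing is known. The expected affinity of two entities is $g(u_i,u_j)$, plus a gap $\Delta$ if they share a cluster. The latent variables $u_i$ are independent of the clusters. Their domain, their distribution and the function $g$ are arbitrary, and may change with the number $n$ of entities. Since $g$ can contain partitions of its own, the aim is a short list that contains the true partition exactly.

For every fixed $k\ge3$, we give a polynomial-time algorithm that succeeds with a list of size $O(\Delta^{-2})$ whenever $\Delta\ge n^{-1/3}\log^5n$. The list size is optimal up to a logarithmic factor, and the exponent $1/3$ matches a lower bound that we prove for low-degree polynomials. Without a time limit, the threshold is $n^{-1/2}$ up to logarithmic factors, as in the stochastic block model. For $k=2$, the low-degree barrier appears already at $n^{-1/4}$.

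## 1 Introduction

Group membership is rarely the only cause of an interaction in a network. Location, age and shared interests also matter, and they are often unobserved [1]. Their effect can be much stronger than that of the groups. In the stochastic block model, which has no such variables, a gap of order $\sqrt{\log n/n}$ between the within-cluster and between-cluster affinities $p$ and $q$ is enough for exact inference in polynomial time [2, 3].

Ke and Honorio [4] asked whether exact inference remains possible when there are latent variables whose very domain is unknown. They stated that a semidefinite program (SDP) succeeds in every latent model once $(p-q)^2/k^2=\Omega(\log n/n)$.

That statement does not hold. Give each entity a label $z$ and an independent uniform $u\in[k]$, and take expected affinities $\frac14\mathbf 1\{z=z'\}+\frac12\mathbf 1\{u=u'\}$. Then $p-q=1/4$. The true partition has total internal affinity $\frac{n^2}{k}(\frac14+\frac1{2k}+o(1))$. The partition by $u$, rebalanced by moving $o(n)$ entities, has the larger value $\frac{n^2}{k}(\frac12+\frac1{4k}+o(1))$. The argument in [4] fails because conditionally independent sums concentrate around their conditional means, which need not be close to their unconditional means.

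In this paper we return to their question. We consider a planted partition with gap $\Delta=p-q$, added to a completely arbitrary latent model. The example shows that the background may contain competing partitions, so we allow a short list of answers. The true one can then be selected by querying $O(\log n)$ labels.

The closest earlier work is that of Péché and Perchet [5]. They analyze this additive model for two clusters and a Gaussian kernel on $\mathbb R^2$, when the cluster eigenvalue is at least comparable to the top eigenvalue of the kernel. Avrachenkov, Sibemberg and Van Werde [6] obtain almost exact recovery for a multiplicative cluster effect and a fixed kernel on a connected compact set. Other specific models are treated in [7, 8].

An arbitrary background can have of order $\Delta^{-2}$ eigenvalues comparable to the cluster eigenvalue. To our knowledge, the only general approach available is to search their eigenspace exhaustively, as in [9]. That takes time exponential in $\Delta^{-2}$, which is polynomial only for $\Delta\gtrsim(\log n)^{-1/2}$. The task also resembles factoring a distribution into independent subspaces. Vempala and Xiao [10] solve that problem from samples when one factor is Gaussian, and for general factors given exact moments and exact local optima.

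Our proofs use several known ideas:

- The statistic in Section 3.2 is a relative of the Cauchy–Schwarz matrix used in tensor PCA [11] and in semirandom refutation [12].
- Pseudo-distributions of minimum norm come from list-decodable regression [13, 14].
- Rounding by a Gaussian contraction is due to Ma, Shi and Steurer [15].
- Our hard instances adapt those for non-Gaussian component analysis [16, 17].

**Summary of our contributions.**

- For every fixed $k\ge3$ and every background, we achieve exact inference in polynomial time when $\Delta\ge n^{-1/3}\log^5n$ (Theorem 1).
- We show that $\Delta\ge n^{-1/2}\log^5n$ suffices without a time limit (Theorem 2). This gap and our list size are optimal up to logarithmic factors (Claims 1 and 2).
- We prove a low-degree lower bound below $n^{-1/3}$ for $k\ge3$, and below $n^{-1/4}$ for $k=2$ (Theorem 3).

| Regime | $k\ge3$ | $k=2$ |
|---|---|---|
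| Impossible | $\Delta=o(n^{-1/2})$ | $\Delta=o(n^{-1/2})$ |
| Possible | $\Delta\ge n^{-1/2}\log^5n$ | $\Delta\ge n^{-1/2}\log^5n$ |
| Hard for low-degree polynomials | $\Delta\le n^{-1/3-\varepsilon}$ | $\Delta\le n^{-1/4-\varepsilon}$ |
| Polynomial time | $\Delta\ge n^{-1/3}\log^5n$ | not treated here |

*Table 1: Exact inference over an arbitrary latent background.*

The results are asymptotic, and the exponent of the running time is a large constant. We report no experiments.

## 2 Preliminaries

**Definition 1 (Additive latent model).** Let $(\mathcal U,\nu)$ be any probability space, let $0<\Delta\le1$, and let $g:\mathcal U^2\to[0,1-\Delta]$ be symmetric and measurable. The entities $i\in[n]$ receive independent pairs $x_i=(z_i,u_i)$ with law $\mathrm{Unif}[k]\otimes\nu$. Given these, the affinities $W_{ij}=W_{ji}\in[0,1]$ are independent for $i<j$, with means
$$g(u_i,u_j)+\Delta\,\mathbf 1\{z_i=z_j\}.$$

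This is a latent model in the sense of [4], with domain $[k]\times\mathcal U$ and $p-q=\Delta$, except that our labels are independent. Any model in Table 1 of [4], scaled by $1-\Delta$, can serve as the background. Everything except $k$ may depend on $n$.

**Definition 2 (Exact inference).** A randomized algorithm receives $W$, $k$ and $\Delta$. It *achieves exact inference with list size* $\ell$ if, with probability $1-o(1)$, it outputs at most $\ell$ partitions of $[n]$ and one of them is the partition induced by $z$.

All our positive results are uniform over $(\mathcal U,\nu,g)$.

**Remark.** We may assume that $W$ is binary, by replacing each entry with a Bernoulli variable of that mean. If $\Delta$ is unknown, one can try all multiples of $n^{-3}$ and return a polynomially longer list. Rounding $\Delta$ down to this grid changes the law of $(z,W)$ by $O(1/n)$ in total variation.

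### 2.1 Notations

Put
$$L=\log n,\qquad N=\lfloor n/L^2\rfloor,\qquad r=k^2/\Delta^2,\qquad \delta=L^2\sqrt{r/N}.$$
Constants $c,C>0$ depend only on $k$ and may change from line to line. We assume that $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. As is customary, we describe algorithms using exact eigendecompositions and exact solutions of convex programs.

We split the entities into disjoint *blocks* of size $N$, and use $O(L)$ blocks in all. A block is *fresh* if it has not been used yet. Statements about fresh blocks are conditional on the labels, latent variables and mutual affinities of the earlier blocks.

For a block $I$, the space $\ell^2(I)$ has inner product $\langle f,h\rangle=\frac1N\sum_{i\in I}f_ih_i$. A kernel $F(i,j)$ acts by $(Fh)_i=\frac1N\sum_jF(i,j)h_j$. Thus $\|F\|_F^2=N^{-2}\sum_{i,j}F(i,j)^2$, and ${}^\top$ denotes the adjoint for these inner products. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $\ell^2(I)$ norm or the operator norm. The operator $K_{IJ}$ has kernel $\frac k\Delta W_{ij}$ on $I\times J$, so $\|K_{IJ}\|_F^2\le r$.

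A *contrast* is a function on $[k]$ with mean zero. Fix an orthonormal basis $\chi_1,\dots,\chi_{k-1}$ of contrasts. On a block, a contrast $\chi$ also denotes the vector $(\chi(z_i))_i$. Let $\bar e_a=e_a-\frac1k\mathbf 1\in\mathbb R^k$.

A function of $(z,u)$ is *additive* if it is a function of $z$ plus a function of $u$. The mean of $W_{ij}$ is additive in each of $x_i$ and $x_j$. For a contrast $\chi$ and a bounded function $h$,
$$\mathbb E\Big[\tfrac k\Delta W_{ij}\,\chi(z_j)h(u_j)\,\Big|\,x_i\Big]=\chi(z_i)\,\mathbb Eh. \tag{1}$$

### 2.2 Matrix Inequalities

**Lemma 1 (Concentration).**

(a) Let $S_1,\dots,S_N$ be i.i.d. positive semidefinite matrices of dimension at most $n$ and norm at most $b$. Let $\bar S$ be their mean and $\hat S$ their average. If $\tau\ge L^3b/N$, then w.o.p. $\bar S\preceq2\hat S+\tau\mathbf I$ and $\hat S\preceq2\bar S+\tau\mathbf I$.

(b) Let $M_\gamma=\sum_l\gamma_lM_l$, where the $M_l$ are symmetric $D\times D$ matrices with $\|\sum_lM_l^2\|\le\sigma^2$. For a standard Gaussian vector $\gamma$ and any fixed $h$,
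$$\mathbb P\big\{\|M_\gamma-M_h\|\le\sigma\sqrt{2\log(4D)}\big\}\ge\tfrac12e^{-|h|^2/2}.$$

**Lemma 2 (Filtering).** Let $X_0=R+\delta^2\mathbf I$, where $R\succeq0$ has rank at most $d$. For $S\succeq0$ and $\tau>0$, put $X=(X_0^{-1}+S/\tau)^{-1}$. Then
$$\operatorname{tr}(XS)\le\tau d+\delta^2\operatorname{tr}S.$$

## 3 Polynomial-Time Regime with Semidefinite Programming

Throughout this section $\Delta\ge n^{-1/2}L^5$, so that $r/N\le CL^{-8}$. Sections 3.2 and 3.3 assume in addition that $k\ge3$ and $\Delta\ge n^{-1/3}L^5$, which gives
$$r\delta^4\le CL^{-18}. \tag{2}$$

**Overview of the proof.** We first give each entity a feature vector of dimension $O(r)$. The cluster indicators are linear in these features, up to error $\delta$.

The features have almost the same covariance in every cluster. For $k\ge3$, this forces any balanced partition that is linear in the features to be either close to the truth or nearly uncorrelated with it. An SDP can exploit this dichotomy if the true cluster matrix is known to have a large component in a space of dimension $o(\delta^{-4})$.

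The obvious space has dimension of order $r^2$. The main step shrinks it to about $r$, with no information about the background. Finally, a Fourier argument turns approximate labels into exact ones.

### 3.1 Features

**Lemma 3 (Features).** Using two blocks, one of them called $J$, we can construct in polynomial time a linear map that sends $(W_{ij})_{j\in J}$ to $y_i\in\mathbb R^d$, where $d\le4r$. With probability $1-o(1)$, the feature $y$ of a fresh entity has the following properties.

1. $|y|^2\le4r$ and $\mathbb Eyy^\top\preceq6\mathbf I$.
2. For each $\theta$, we have $\langle\theta,y_i\rangle=\sum_{j\in J}t_jW_{ij}$ with $\sum_jt_j^2\le4|\theta|^2r/N$.
3. For each contrast with $\mathbb E\chi^2\le1$, there is a vector $v_\chi$, linear in $\chi$, with $|v_\chi|\le2$ and $\mathbb E(\langle v_\chi,y\rangle-\chi(z))^2\le CLr/N$.

From now on we condition on these properties. By property 2, $\mathbb E[y\mid x]$ is additive and $\operatorname{Cov}(y\mid x)\preceq\frac rN\mathbf I$. The law of total covariance then gives
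$$\|\operatorname{Cov}(y\mid z=a)-\operatorname{Cov}(y\mid z=b)\|\le r/N\qquad(a,b\in[k]). \tag{3}$$

For a fresh block $I$, define $\Phi_I:\mathbb R^d\to\ell^2(I)$ by $(\Phi_Iv)_i=\langle v,y_i\rangle$. By Lemma 1(a) and Markov's inequality, with probability $1-O(L^{-2})$,
$$\|\Phi_I\|\le C,\qquad\|\chi-\Phi_Iv_\chi\|\le\delta\quad\text{whenever }\mathbb E\chi^2\le1. \tag{4}$$

In feature coordinates, the cluster matrix is represented by
$$\Lambda=\sum_{a=1}^{k-1}\lambda_a\lambda_a^\top,\qquad\lambda_a=\mathbb E[\chi_a(z)y].$$
Properties 1 and 3 give $\frac12-o(1)\le|\lambda_a|\le\sqrt6$.

### 3.2 Shrinking the Space of Cluster Matrices

The kernel $\Upsilon(z,z')=k\mathbf 1\{z=z'\}-1=\sum_a\chi_a(z)\chi_a(z')$ satisfies the pointwise identity
$$\Upsilon^2=(k-2)\Upsilon+(k-1). \tag{5}$$
Hence, for $k\ge3$, multiplying a kernel entrywise by centered and rescaled affinities preserves its cluster component, up to the factor $k-2$.

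The multiplication increases the squared norm by a factor of order $r$. We then filter the rows and the columns, gaining a factor of about $\delta^2$ each time. By (2), the net effect is a contraction.

We write $\Pi_{\mathcal K}$ for the orthogonal projection onto a space $\mathcal K$ of $d\times d$ matrices.

**Lemma 4 (Halving).** Let $L^7r\le m\le16r^2$. Suppose that $\dim\mathcal K\le m$ and that an orthonormal basis $(A_l)$ of $\mathcal K$ satisfies
$$\Big\|\sum_lA_lA_l^\top\Big\|,\ \Big\|\sum_lA_l^\top A_l\Big\|\le s:=L^7\delta^2m.$$
Using four fresh blocks, we can compute $\mathcal K'\subseteq\mathcal K$ in polynomial time so that, with probability $1-O(L^{-2})$,
$$\dim\mathcal K'\le m/2,\qquad\operatorname{dist}(\Pi_{\mathcal K}\Lambda,\mathcal K')\le CL^{-2}.$$

The directions that violate the hypothesis are few, and can be set aside in each round. Iterating gives the following.

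**Lemma 5 (A small space).** Using $O(L)$ fresh blocks, we can compute a space $\mathcal K^\ast$ in polynomial time so that, with probability $1-o(1)$,
$$\dim\mathcal K^\ast\le CL^{-4}\delta^{-4},\qquad\|\Pi_{\mathcal K^\ast}\Lambda\|_F^2\ge\tfrac1{40}.$$

### 3.3 SDP Relaxation

Take a fresh block $H$. Introduce variables $\xi_i^a$ and $v^a\in\mathbb R^d$, for $i\in H$ and $a\in[k]$. Put $\bar\xi^a=\xi^a-\frac1k\mathbf 1$, and consider the constraints
$$\begin{gathered}\xi_i^a\xi_i^b=\mathbf 1\{a=b\}\,\xi_i^a,\qquad\sum_a\xi_i^a=1,\\ \langle\mathbf 1,\bar\xi^a\rangle^2\le\delta^2,\qquad|v^a|^2\le4,\qquad\|\bar\xi^a-\Phi_Hv^a\|^2\le\delta^2.\end{gathered} \tag{6}$$
Define the centered cluster matrix by $Y(i,j)=k\sum_a\bar\xi_i^a\bar\xi_j^a$. Its true value is $Y^\ast(i,j)=\Upsilon(z_i,z_j)$.

A *pseudo-expectation* of a given degree is a linear functional $\tilde{\mathbb E}$ on polynomials of at most that degree, with $\tilde{\mathbb E}1=1$. It vanishes on multiples of the equality constraints. It is nonnegative on squares, and on squares times the slack of an inequality constraint. Such functionals form a semidefinite feasible set and obey the Cauchy–Schwarz inequality.

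At a sufficiently large constant degree, we solve
$$\begin{aligned}\text{minimize}\quad&\|\tilde{\mathbb E}[Y\otimes Y]\|_F\\ \text{subject to}\quad&\tilde{\mathbb E}\text{ satisfies (6)},\qquad\tilde{\mathbb E}\|\Pi_{\mathcal K^\ast}(\Phi_H^\top Y\Phi_H)\|_F^2\ge\tfrac1{50}.\end{aligned} \tag{7}$$

**Lemma 6 (Dichotomy).** Let $Q=\langle Y,Y^\ast\rangle$. With probability $1-o(1)$, every pseudo-expectation satisfying (6) obeys
$$\tilde{\mathbb E}\big[Q^2\|Y-Y^\ast\|_F^4\big]\le C\delta^2\,\tilde{\mathbb E}Q.$$

A *predictor* is a matrix $\Theta\in\mathbb R^{k\times d}$ whose rows have norm at most $2$. Its error is
$$\operatorname{err}(\Theta)=\min_\pi\mathbb E\min\{1,|\Theta y-\bar e_{\pi(z)}|\},$$
where $\pi$ ranges over the permutations of $[k]$.

**Lemma 7 (Rounding).** Fix $\eta_0>0$. From the solution of (7), we can compute in polynomial time a list of predictors that, with probability $1-o(1)$, contains one of error at most $\eta_0$.

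### 3.4 Statistical Conditions of Efficient Inference

A majority vote does not turn a good predictor into exact labels. Its mistakes can be correlated with the background, and then they outweigh the gap $\Delta$.

We vote with complex phases instead. The remaining background then enters as a factor independent of the label, and (1) removes it. The next lemma holds for all $k\ge2$.

**Lemma 8 (Exact labels).** There is a constant $\eta_0=\eta_0(k)>0$ with the following property. Suppose we are given $M\le n^Ce^{Cr}$ predictors, one of which has error at most $\eta_0$. Using $O(L)$ fresh blocks and a final vote, we can achieve exact inference with list size $O(r)$, in time polynomial in $n$ and $M$. With probability $1-o(1)$, querying $O(\log n)$ labels identifies the true partition in the list.

**Theorem 1.** Fix $k\ge3$. There is a polynomial-time algorithm that achieves exact inference with list size $O(\Delta^{-2})$ in every additive latent model with
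$$\Delta\ge n^{-1/3}\log^5n.$$
With $O(\log n)$ label queries, it outputs the true partition alone.

**Remark.** Theorems 1 and 2 also hold for clusters of exactly equal size, as in [4]. Before the final vote we use only $o(n)$ entities, which can be chosen at random. Their labels are within $o(1)$ of independent in total variation [18]. The concentration event behind the final vote holds w.o.p., so it survives conditioning on balance.

## 4 Additional Analysis

### 4.1 Impossible Regime

**Claim 1.** Let $g\equiv1/2$, let $W$ be binary, and suppose $\Delta=o(n^{-1/2})$. Any list of $e^{o(n)}$ partitions computed from $W$ contains the truth with probability $o(1)$.

**Claim 2.** Suppose $m=\lfloor1/(24\Delta^2\log n)\rfloor$ satisfies $2\le m\le n$. There is an additive latent model with gap $\Delta$ in which any list of at most $m/2$ partitions computed from $W$ contains the truth with probability at most $\frac12+o(1)$.

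### 4.2 Hard Regime

Statistically, an unknown latent domain costs at most logarithmic factors in the gap.

**Theorem 2.** Fix $k\ge2$. In every additive latent model with $\Delta\ge n^{-1/2}\log^5n$, exact inference with list size $O(\Delta^{-2})$ can be achieved in time $n^{O(1)}e^{O(\Delta^{-2})}$.

The computational cost appears to be much larger. Put $\alpha_2=1/4$, and $\alpha_k=1/3$ for $k\ge3$.

**Theorem 3.** Fix $k\ge2$ and $\varepsilon>0$. Suppose $n^{-1/2}\log^5n\le\Delta\le n^{-\alpha_k-\varepsilon}$. There are an additive latent model $\mathbb P$ with gap $\Delta$ and a latent model $\mathbb Q$ without clusters such that the following hold.

(a) Any polynomial-time algorithm that achieves exact inference under $\mathbb P$, with any list size, yields a polynomial-time test between $\mathbb P$ and $\mathbb Q$ with error $o(1)$.

(b) Uniformly over polynomials $F$ in $W$ of degree at most $n^{\varepsilon/2}$,
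$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}F}.$$

**Remark.** Part (b) is unconditional, and bounds of this kind are standard evidence of hardness [19]. They do not rule out every efficient algorithm, and the general conjecture that they do is false [20]. Our claim that the exponent $1/3$ is optimal is meant in this restricted sense.

## A Proofs of the Matrix Inequalities

**Proof of Lemma 1.** (a) We use the matrix Chernoff bound [21]. For $N$ i.i.d. positive semidefinite $D\times D$ matrices with mean $\mathbf I$ and norm at most $B$, the average has its spectrum in $[\frac12,2]$ except with probability $2De^{-N/(8B)}$. Apply this to $(\bar S+\tau\mathbf I)^{-1/2}(S_i+\tau\mathbf I)(\bar S+\tau\mathbf I)^{-1/2}$, with $B=1+N/L^3$.

(b) The Gaussian series bound [21] states that $\mathbb P\{\|M_\gamma\|\ge t\}\le2De^{-t^2/(2\sigma^2)}$. So the symmetric set $\{\gamma:\|M_\gamma\|\le\sigma\sqrt{2\log(4D)}\}$ has Gaussian measure at least $1/2$. Translating a symmetric set by $h$ multiplies its Gaussian measure by at least $e^{-|h|^2/2}$, because $\cosh\ge1$. ∎

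**Proof of Lemma 2.** Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S^{1/2}X_0S^{1/2}$. Then
$$\operatorname{tr}(XS)=\sum_j\frac{\mu_j}{1+\mu_j/\tau}\le\tau d+\sum_{j>d}\mu_j.$$
This matrix is $\delta^2S$ plus a matrix of rank at most $d$. By Weyl's inequality, $\sum_{j>d}\mu_j\le\delta^2\operatorname{tr}S$. ∎

## B Proofs for the Polynomial-Time Regime

### B.1 Proof of Lemma 3

Take blocks $I,J$ and write $K=K_{IJ}$. For $i\notin J$, let $w_i=(\frac k\Delta W_{ij})_{j\in J}\in\ell^2(J)$. Then $\|w_i\|^2\le r$ and $K^\top K=\frac1N\sum_{i\in I}w_iw_i^\top$. By Lemma 1(a), w.o.p. a fresh row $w$ satisfies
$$\mathbb Eww^\top\preceq2K^\top K+\mathbf I. \tag{8}$$

Let $\Sigma$ be the diagonal matrix of the singular values of $K$ that are at least $1/2$. There are $d\le4r$ of them. Let the isometry $U:\mathbb R^d\to\ell^2(J)$ consist of the corresponding right singular vectors, and define
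$$y_i=\Sigma^{-1}U^\top w_i.$$
Properties 1 and 2 follow from (8) and $\|\Sigma^{-1}\|\le2$.

For property 3, write $\chi^I,\chi^J$ for the restrictions of $\chi$ to the two blocks. By (1), $\mathbb E(\langle w_i,\chi^J\rangle-\chi(z_i))^2\le r/N$ when we also average over $J$. Apply Markov's inequality to the basis contrasts. With probability $1-O(1/L)$, each of
$$\|K\chi^J-\chi^I\|^2,\qquad\|K^\top\chi^I-\chi^J\|^2,\qquad\mathbb E(\langle w,\chi^J\rangle-\chi(z))^2$$
is at most $\beta^2:=CLr/N$. The last expectation is over a fresh entity only.

Let $P_I,P_J$ project onto the complements of the retained left and right singular spaces. Then
$$\|P_J\chi^J\|\le\tfrac12\|P_I\chi^I\|+\beta,\qquad\|P_I\chi^I\|\le\tfrac12\|P_J\chi^J\|+\beta.$$
Hence $\|P_J\chi^J\|\le2\beta$.

Set $v_\chi=\Sigma U^\top\chi^J$. Since $\|\chi^I\|\le1+o(1)$ w.o.p., we have $|v_\chi|\le\|K\chi^J\|\le2$. Moreover,
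$$\langle v_\chi,y\rangle=\langle w,\chi^J\rangle-\langle w,P_J\chi^J\rangle.$$
By (8), the last term has second moment at most $6\beta^2$. ∎

### B.2 Proof of Lemma 4

**The statistic.** Take fresh blocks $I,I'$. Match each of their entities $i$ with a partner $\bar i$ in two further fresh blocks. Put $\tilde y_i=y_i-y_{\bar i}$ and $\tilde\chi_a(i)=\chi_a(z_i)-\chi_a(z_{\bar i})$. For $i\in I$ and $j\in I'$, define
$$\kappa_{ij}=\tfrac k\Delta\big(W_{ij}-W_{\bar ij}-W_{i\bar j}+W_{\bar i\bar j}\big),\qquad F_l(i,j)=\kappa_{ij}\,\tilde y_i^\top A_l\tilde y_j.$$
Note that $\kappa_{ij}^2\le4r$. The *data of $i$* are $(x_i,x_{\bar i},y_i,y_{\bar i})$. Given the data of all $i\in I$, the columns of the family $(F_l)$ are i.i.d. The same holds with rows and columns exchanged.

We work on the event that (4) holds for $I$ and $I'$, and that the empirical second moment matrix of $\tilde y$ has norm at most $C$ on both blocks. It has probability $1-O(L^{-2})$.

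**The algorithm.** Put $\tau=L^2s$ and $\tau'=L^2(1+\delta^2\tau)$. Define
$$X_0=\Phi_I\Phi_I^\top+\delta^2\mathbf I,\qquad S=\sum_lF_lF_l^\top,\qquad X=(X_0^{-1}+S/\tau)^{-1},$$
$$X_0'=\Phi_{I'}\Phi_{I'}^\top+\delta^2\mathbf I,\qquad S'=\sum_lF_l^\top XF_l,\qquad X'=(X_0'^{-1}+S'/\tau')^{-1}.$$
Identify $\mathcal K$ with its coefficient vectors $h=(h_l)$. Let $\mathcal K'$ be spanned by the eigenvectors, with eigenvalue above $L^{-4}$, of the quadratic form
$$\mathsf q(h)=\Big\|X^{1/2}\Big(\sum_lh_lF_l\Big)X'^{1/2}\Big\|_F^2.$$

**Step 1: the dimension.** We have $\operatorname{tr}S\le Crm$. Two applications of Lemma 2 give
$$\operatorname{tr}S'=\operatorname{tr}(XS)\le4r\tau+C\delta^2rm\le Cr\tau,$$
$$\operatorname{tr}\mathsf q=\operatorname{tr}(X'S')\le4r\tau'+C\delta^2r\tau\le Cr\tau'.$$
By (2) and $m\ge L^7r$,
$$\dim\mathcal K'\le CL^4r\tau'=CL^6r+CL^{15}r\delta^4m\le m/2.$$

**Step 2: the cluster component is preserved.** Let $\Gamma_{abc}=\mathbb E[\chi_a\chi_b\chi_c]$. For additive functions $\phi,\psi$ and independent copies $x,\bar x$,
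$$\mathbb E\big[\chi_a(z)(\phi(x)-\phi(\bar x))(\psi(x)-\psi(\bar x))\big]=\sum_{b,c}\Gamma_{abc}\,\mathbb E[\chi_b\phi]\,\mathbb E[\chi_c\psi]. \tag{9}$$
Indeed, the left side equals $\mathbb E[\chi_a(\phi-\mathbb E\phi)(\psi-\mathbb E\psi)]$. Split both factors into centered functions of $z$ and of $u$. By independence, only the product of the two $z$-parts contributes.

The variables $\kappa_{ij}$ and $\tilde y_i$ use different affinities, so they are independent given the labels and latent variables. Thus (9) gives
$$\mathbb E\big[\chi_a(z_i)F_l(i,j)\mid\text{data of }j\big]=\sum_{b,c}\Gamma_{abc}\,\tilde\chi_b(j)\,\lambda_c^\top A_l\tilde y_j, \tag{10}$$
and the same identity with the two sides exchanged.

Let $\omega_l=\sum_a\langle\chi_a,F_l\chi_a\rangle$. Applying (9) once more,
$$\mathbb E\omega_l=\sum_{c,c'}\Big(\sum_{a,b}\Gamma_{abc}\Gamma_{abc'}\Big)\lambda_c^\top A_l\lambda_{c'}.$$
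The inner sum is $\mathbb E[\Upsilon(z,z')^2\chi_c(z)\chi_{c'}(z')]$, which equals $(k-2)\mathbf 1\{c=c'\}$ by (5). Hence $\mathbb E\omega=(k-2)\Pi_{\mathcal K}\Lambda$.

Two summands of $\omega_l$ are independent unless they share a row or a column. By (10) and Bessel's inequality, those sharing exactly one index contribute at most $C\,\mathbb E|\tilde y|^2/N$ to $\sum_l\operatorname{Var}\omega_l$. Those sharing both contribute at most $Crm/N^2$. So
$$\sum_l\operatorname{Var}\omega_l\le C(r/N+r^3/N^2)\le L^{-6}.$$
With probability $1-O(L^{-2})$, therefore,
$$|\omega-(k-2)\Pi_{\mathcal K}\Lambda|\le L^{-2}. \tag{11}$$

**Step 3: the row filter keeps the contrasts.** By (4), $\chi_a=\Phi_Iv+\delta e$ with $|v|\le2$ and $\|e\|\le1$. Hence $\langle\chi_a,X_0^{-1}\chi_a\rangle\le5$, and likewise for $X_0'$.

Given the data of $j$, the entry $(F_l^\top\chi_a)_j$ has mean (10) and variance at most $Cr|A_l\tilde y_j|^2/N$. Summing over $l$ and using the hypothesis on $(A_l)$,
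$$\mathbb E\langle\chi_a,S\chi_a\rangle\le C\sum_{l,c}|A_l^\top\lambda_c|^2+Crm/N\le Cs.$$
By Markov's inequality, $\langle\chi_a,X^{-1}\chi_a\rangle\le6$ with probability $1-O(L^{-2})$.

**Step 4: the column filter keeps the contrasts.** The matrix $X$ depends on the labels in $I'$, so we first compare it with a matrix that does not. Let $\mathcal D$ denote the data of all $i\in I$, and put
$$\bar S=\mathbb E[S\mid\mathcal D],\qquad\bar X=(X_0^{-1}+\bar S/\tau)^{-1}.$$

The matrix $S$ is the average over $j$ of $\sum_lF_l(\cdot,j)F_l(\cdot,j)^\top$. Each such term has norm at most $Cr|\tilde y_j|^2\le Cr^2$. Also $X_0^{-1}\succeq c\,\mathbf I$ and $\tau\ge L^{13}r^2/N$. Lemma 1(a) therefore gives $\bar S\preceq2S+\tau X_0^{-1}$ w.o.p., and so $X\preceq2\bar X$. Consequently,
$$\langle\chi_a,S'\chi_a\rangle\le2\sum_l\|\bar X^{1/2}F_l\chi_a\|^2. \tag{12}$$

Given $\mathcal D$, the vector $F_l\chi_a$ is an average of $N$ i.i.d. vectors. By the exchanged form of (10), its mean is
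$$f_l(i)=\sum_{b,c}\Gamma_{abc}\,\tilde\chi_b(i)\,\tilde y_i^\top A_l\lambda_c.$$
The variances contribute at most $C\operatorname{tr}(\bar X\bar S)/N$ to the conditional expectation of the right side of (12). By Lemma 2 and $\operatorname{tr}\bar S\le Crm$, this is at most $Cr\tau/N\le\delta^2\tau$.

For the means, $\bar X\preceq X_0$ gives
$$\|\bar X^{1/2}f_l\|^2\le|\Phi_I^\top f_l|^2+\delta^2\|f_l\|^2.$$
Here $\mathbb E\sum_l\|f_l\|^2\le Cs$. The vector $\Phi_I^\top f_l=\frac1N\sum_if_l(i)y_i$ is again an i.i.d. average. Its total variance, summed over $l$, is at most $Crs/N$. Its mean is
$$\sum_{b,c}\Gamma_{abc}B_bA_l\lambda_c,\qquad B_b=\mathbb E[\chi_byy^\top]-\lambda_b(\mathbb Ey)^\top+(\mathbb Ey)\lambda_b^\top.$$

The vectors $\mathbb E[y\mid z]$ have bounded norm. So (3) lets us write $B_b=B_b'+B_b''$, with $\|B_b'\|_F\le C$ and $\|B_b''\|\le Cr/N$. Bessel's inequality gives $\sum_l|B_b'A_l\lambda_c|^2\le C$, while $\sum_l|B_b''A_l\lambda_c|^2\le\delta^2s$.

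Altogether, on the event that $\mathcal D$ satisfies our bounds, the right side of (12) has expectation at most $C(1+\delta^2\tau)$. By Markov's inequality, $\langle\chi_a,X'^{-1}\chi_a\rangle\le6$ with probability $1-O(L^{-2})$.

**Step 5: conclusion.** For every $h$, Steps 3 and 4 give
$$|\langle h,\omega\rangle|\le\sum_a\|X^{-1/2}\chi_a\|\,\|X'^{-1/2}\chi_a\|\sqrt{\mathsf q(h)}\le C\sqrt{\mathsf q(h)}.$$
If $h\perp\mathcal K'$, this is at most $CL^{-2}|h|$. Thus $\operatorname{dist}(\omega,\mathcal K')\le CL^{-2}$. The lemma follows from (11) and $k\ge3$. ∎

### B.3 Proof of Lemma 5

We maintain a number $m$, an orthogonal projection $P$ on $\mathbb R^d$, and a space $\mathcal K$ with $\dim\mathcal K\le m$. Every $A\in\mathcal K$ satisfies $A=PAP$. Initially $m=16r^2$, $P=\mathbf I$ and $\mathcal K=\mathbb R^{d\times d}$. While $m\ge L^7r$, perform the following round.

1. Form $\sum_l(A_lA_l^\top+A_l^\top A_l)$ from an orthonormal basis of $\mathcal K$. Remove from the range of $P$ its eigenvectors with eigenvalue above $L^3\delta^2m$, and call the new projection $P'$. The trace is at most $2m$, so at most $2L^{-3}\delta^{-2}$ dimensions are removed.
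2. Consider the map $A\mapsto P'AP'$ on $\mathcal K$. Let $\mathcal K^\circ$ be spanned by its left singular vectors with singular value at least $L^{-2}$.
3. Apply Lemma 4 to $\mathcal K^\circ$, obtaining $\mathcal K'$. Continue with $(m/2,P',\mathcal K')$.

The basis of $\mathcal K^\circ$ consists of matrices $P'A_lP'/\sigma_l$, with $(A_l)$ orthonormal in $\mathcal K$ and $\sigma_l\ge L^{-2}$. So the hypothesis of Lemma 4 holds.

Step 2 ensures that
$$\operatorname{dist}(P'\Lambda P',\mathcal K^\circ)\le\operatorname{dist}(P\Lambda P,\mathcal K)+CL^{-2}.$$
Since $\Pi_{\mathcal K^\circ}\Lambda=\Pi_{\mathcal K^\circ}(P'\Lambda P')$, Step 3 adds at most $CL^{-2}$ to this distance.

There are at most $2L$ rounds. With probability $1-O(1/L)$, they end with
$$\dim\mathcal K\le L^7r,\qquad\operatorname{rank}(\mathbf I-P)\le4L^{-2}\delta^{-2},\qquad\operatorname{dist}(P\Lambda P,\mathcal K)=o(1).$$

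Let $\mathcal K^\ast$ be the orthogonal sum of $\mathcal K$ and the space of all matrices $(\mathbf I-P)A(\mathbf I-P)$. The dimension bound follows from (2). Since $\Lambda\succeq\lambda_1\lambda_1^\top$,
$$\|\Pi_{\mathcal K^\ast}\Lambda\|_F^2\ge|P\lambda_1|^4+|(\mathbf I-P)\lambda_1|^4-o(1)\ge\tfrac12|\lambda_1|^4-o(1)\ge\tfrac1{40}.\qquad∎$$

### B.4 Proof of Lemma 6

Write $[f]_b=\frac kN\sum_{i\in H:\,z_i=b}f_i$. We use the matrix Bernstein inequality [21]. For independent centered matrices of dimension at most $n$, norm at most $B$ and total variance $\sigma^2$, the sum has norm $O(\sigma\sqrt L+BL)$ with probability $1-O(1/n)$.

By property 1 of Lemma 3, with probability $1-o(1)$ we have (4) for $H$ and, for every $b$,
$$|[1]_b-1|\le\delta,\quad\big|[y]_b-\mathbb E[y\mid z=b]\big|\le\delta,\quad\big\|[yy^\top]_b-\mathbb E[yy^\top\mid z=b]\big\|\le\delta. \tag{13}$$

For polynomials $f,h$, write $f\approx h$ if $(f-h)^2\le C\delta^2$ has a sum-of-squares proof of bounded degree from (6). We use three rules.

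(i) The relation is preserved by addition, and by multiplication by any $h$ for which $h^2\le C$ has such a proof. This includes polynomials in $\xi$ of bounded degree whose coefficients have bounded absolute sum.

(ii) If $\|e\|^2\le C\delta^2$ and $\|h\|^2\le C$ have such proofs, then $\langle e,h\rangle\approx0$. This is Cauchy–Schwarz.

(iii) Suppose $f(h_1+h_2)\approx0$, where $h_1,h_2$ are polynomials in $\xi$ with nonnegative coefficients. Then $fh_1\approx0$. This holds because every monomial in $\xi$ equals its own square.

**Step 1: equal variances.** Let $\alpha_{ab}=[\xi^a]_b$. Every row sum and every column sum of $(\alpha_{ab})$ is $\approx1$. By (6), (13) and rule (ii),
$$\alpha_{ab}-\alpha_{ab}^2\approx[(\bar\xi^a)^2]_b-[\bar\xi^a]_b^2\approx(v^a)^\top\operatorname{Cov}(y\mid z=b)\,v^a.$$
By (3), $\alpha_{ab}-\alpha_{ab}^2\approx\alpha_{ac}-\alpha_{ac}^2$. Factoring the difference gives
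$$(\alpha_{ab}-\alpha_{ac})\sum_{e\ne b,c}\alpha_{ae}\approx0.$$
Rule (iii) now yields
$$(\alpha_{ab}-\alpha_{ac})\,\alpha_{ae}\approx0\qquad\text{for distinct }b,c,e. \tag{14}$$

**Step 2: one row.** Let $t_a=\sum_{b\ne c}\alpha_{ab}\alpha_{ac}$, summed over ordered pairs. Then $t_a\approx1-\sum_b\alpha_{ab}^2$. By (14), all the products in $t_a$ are $\approx$ one another, so $t_a\approx k(k-1)\alpha_{ab}\alpha_{ae}$ for any $b\ne e$.

Given $b\ne c$, choose a third index $e$, which exists because $k\ge3$. Then (14) gives $(\alpha_{ab}-\alpha_{ac})t_a\approx0$. Averaging over $c$,
$$(\alpha_{ab}-\tfrac1k)\,t_a\approx0. \tag{15}$$

**Step 3: different rows.** For $a'\ne a$, put $p_{aa'}=\sum_c\alpha_{ac}\alpha_{a'c}$. The column sums give $\sum_{a'\ne a}p_{aa'}\approx t_a$. By (15) and rule (iii), $(\alpha_{ab}-\frac1k)p_{aa'}\approx0$.

On the other hand, (15) for the row $a'$ gives $p_{aa'}t_{a'}\approx t_{a'}/k$. Combining the two,
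$$(\alpha_{ab}-\tfrac1k)\,t_{a'}\approx0\qquad\text{for all }a,a',b. \tag{16}$$

**Step 4: cluster matrices.** Let $\bar\xi^{\ast b}$ be the centered indicator of the true cluster $b$. Put $\beta_{ab}=k\langle\bar\xi^a,\bar\xi^{\ast b}\rangle$. Then $\beta_{ab}\approx\alpha_{ab}-\frac1k$, and
$$Q=\sum_{a,b}\beta_{ab}^2\approx k-1-\sum_at_a.$$
The entries of $Y$ satisfy (5), and their mean is $\approx0$. So $\|Y\|_F^2\approx k-1$, and similarly for $Y^\ast$. It follows that $\|Y-Y^\ast\|_F^2\approx2\sum_at_a$.

By (16), $\beta_{ab}\|Y-Y^\ast\|_F^2\approx0$. Summing over $a,b$ gives a sum-of-squares proof of $Q\|Y-Y^\ast\|_F^4\le C\delta^2$. Multiply it by $Q$, which is a sum of squares, and apply $\tilde{\mathbb E}$. ∎

### B.5 Proof of Lemma 7

By (4) and (13), the true partition of $H$ satisfies (6), and $\|\Phi_H^\top Y^\ast\Phi_H-\Lambda\|_F=o(1)$. By Lemma 5, evaluation at the truth is feasible for (7).

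**The optimum gives weight to the truth.** Let $\tilde{\mathbb E}$ be optimal. View $Z=\tilde{\mathbb E}[Y\otimes Y]$ as a positive semidefinite operator on kernels.

The last constraint of (7) says that $Z$ has inner product at least $1/50$ with an operator of bounded norm and rank at most $\dim\mathcal K^\ast$. Hence $\|Z\|_F^2\ge c/\dim\mathcal K^\ast$. Since $Z$ has minimum norm in a convex set containing $Y^\ast\otimes Y^\ast$,
$$\mu:=\tilde{\mathbb E}Q^2=\langle Z,Y^\ast\otimes Y^\ast\rangle\ge\|Z\|_F^2\ge cL^4\delta^4.$$

Lemma 6 gives $\tilde{\mathbb E}[Q^2\|Y-Y^\ast\|_F^4]\le C\delta^2\sqrt\mu=o(\mu)$. By Cauchy–Schwarz, $\tilde{\mathbb E}[Q^2\|Y-Y^\ast\|_F^2]=o(\mu)$, and then
$$\big\|\tilde{\mathbb E}[Q^2\,Y\otimes Y]-\mu\,Y^\ast\otimes Y^\ast\big\|=o(\mu). \tag{17}$$

**Gaussian contraction.** Fix a small constant $\eta>0$. By trying $O(L)$ dyadic values, we may assume we have $\theta\in[\mu/\eta^2,2\mu/\eta^2]$. Let $\mathcal P$ project onto the eigenvectors of $Z$ with eigenvalue at most $\theta$. Since $\langle Y^\ast,ZY^\ast\rangle=\mu$, we have $\|Y^\ast-\mathcal PY^\ast\|_F\le\eta$.

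For a tensor $\gamma$, define
$$M_\gamma=\tilde{\mathbb E}\big[\langle\gamma,Y\otimes Y\rangle\,\mathcal PY\otimes\mathcal PY\big]=\sum_l\gamma_lM_l,$$
where the $\gamma_l$ are orthonormal coordinates. For a unit kernel $f$, Cauchy–Schwarz gives
$$\sum_l\|M_lf\|_F^2=\big\|\tilde{\mathbb E}[\langle f,\mathcal PY\rangle\,\mathcal PY\otimes Y\otimes Y]\big\|_F^2\le\theta\sup_{\|T\|_F=1}\tilde{\mathbb E}\langle T,\mathcal PY\otimes Y\otimes Y\rangle^2.$$

Let $T_j$ be the slices of $T$ obtained by fixing coordinates in its last two factors. The bound $\|Y\|_F^2\le k^2$ has a sum-of-squares proof. So the last pseudo-expectation is at most $k^4\sum_j\tilde{\mathbb E}\langle T_j,\mathcal PY\rangle^2\le k^4\theta$. Thus $\|\sum_lM_l^2\|\le k^4\theta^2$.

Apply Lemma 1(b) with $h=t\,Y^\ast\otimes Y^\ast$ and $t=\eta^{-3}\sqrt L$. By (17), with probability at least $n^{-C/\eta^6}$ a Gaussian $\gamma$ satisfies
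$$\|M_\gamma/(t\mu)-Y^\ast\otimes Y^\ast\|\le C\eta.$$
Among polynomially many draws, this happens w.o.p. at least once. For that draw, the top eigenvector $\hat Y$ of $M_\gamma$ is within $C\eta$ of $\pm Y^\ast/\|Y^\ast\|_F$.

**Predictors.** As an operator, $Y^\ast$ is within $o(1)$ of the projection onto the span of the contrasts. So the span of the top $k-1$ singular vectors of $\hat Y$ contains a vector within $C\eta$ of each $\bar\xi^{\ast b}$.

For every draw, enumerate the $k$-tuples $(f_b)$ from an $\eta$-net of the unit ball of that span. Let row $b$ of $\Theta$ minimize $\|\Phi_Hv-f_b\|$ over $|v|\le2$.

For the right tuple, this row $\theta_b$ satisfies $\|\Phi_H(\theta_b-v_\chi)\|\le C\eta$, where $\chi=\mathbf 1\{z=b\}-\frac1k$. Lemma 1(a), with $\tau=1/L$, gives $\mathbb E\langle\theta_b-v_\chi,y\rangle^2\le C\eta^2$. By Lemma 3, $\operatorname{err}(\Theta)\le C\eta$, which is at most $\eta_0$ for small $\eta$. ∎

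### B.6 Proof of Lemma 8

We shrink the list in rounds. A round starts with at most $M$ predictors, one of which has error at most $\eta\in[\eta_0,2\eta_0]$. It uses fresh blocks $I,H,H'$. Put $G=\log M+L^2$, and note that $G/N\le CL^{-8}$.

**Step 1: voting with phases.** Let $\ell(a)=\frac{2\pi}k(a-\frac{k+1}2)$, viewed also as a vector in $\mathbb R^k$. A *candidate* is a pair $(\Theta,\theta)$, where $\Theta$ is in the list and $\theta$ is in an $n^{-2}$-net of the unit ball around $\ell$. There are at most $e^G$ candidates.

A candidate gives $j\in H$ the label $\zeta_j=a$ for which $e^{\mathrm i\ell(a)}$ is nearest to
$$\frac k{\Delta N}\sum_{i\in I}W_{ij}s_i,\qquad s_i=e^{\mathrm i\langle\theta,\Theta y_i\rangle}. \tag{18}$$

We show that some candidate labels all of $H$ correctly. Take $\Theta$ of error at most $\eta$, and rename the labels so that its permutation is the identity. Write $\mathbb E[\Theta y\mid x]=\phi(z)+\psi(u)$. Since the conditional variance is $o(1)$,
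$$\mathbb E\min\{1,|\phi(z)+\psi(u)-\bar e_z|\}\le3\eta_0.$$
Choose $u_0$ at which the average over $z$ is at most $3\eta_0$, and normalize so that $\psi(u_0)=0$. Then $|\phi(z)-\bar e_z|\le C\eta_0$ for all $z$, and $\mathbb E\min\{1,|\psi|\}\le C\eta_0$.

The vectors $\bar e_a-\bar e_k$, $a<k$, are linearly independent, and $\langle\ell,\bar e_a\rangle=\ell(a)$. For small $\eta_0$, there is therefore a $\theta$ within $C\eta_0$ of $\ell$ such that
$$\langle\theta,\phi(z)\rangle=\ell(z)+c_0\quad\text{for all }z,\qquad|c_0|\le C\eta_0.$$
Moving $\theta$ to the net changes each $s_i$ by $O(\sqrt r/n^2)=o(\Delta)$.

Next consider the noise in $y$. Write $\langle\theta,\Theta y_i\rangle=\sum_jt_jW_{ij}$, where $\sum_jt_j^2\le Cr/N=o(1)$. For a Bernoulli variable $B$ of mean $p$,
$$|\partial_p\,\mathbb Ee^{\mathrm it(B-p)}|=|e^{\mathrm it}-1-\mathrm it-\mathrm itp(e^{\mathrm it}-1)|\le2t^2.$$
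Changing $z_i$ changes each mean by at most $\Delta$. So the conditional characteristic function of the noise is $1+o(1)$, and it changes by at most $2\Delta\sum_jt_j^2=o(\Delta)$. Uniformly in $x$, we obtain
$$\mathbb E[s\mid x]=e^{\mathrm i\ell(z)}h(u)+o(\Delta),\qquad|\mathbb Eh-1|\le C\eta_0.$$

The function $e^{\mathrm i\ell(z)}$ has mean zero. By (1) and Hoeffding's inequality, w.o.p. the vote (18) equals $e^{\mathrm i\ell(z_j)}\mathbb Eh+o(1)$ for every $j\in H$. For small $\eta_0$, this *correct candidate* has $\zeta=z$ on $H$.

**Step 2: testing.** For each candidate and each $j\in H'$, compute
$$V_j=\frac k{\Delta N}\sum_{i\in H}W_{ij}\,\bar e_{\zeta_i}.$$
Let $\bar e_{\sigma_j}$ be the nearest of $\bar e_1,\dots,\bar e_k$ to $V_j$. We call $\sigma$ the *signature* of the candidate. Accept the candidate if

- $|V_j-\bar e_{\sigma_j}|\le\frac1{10}$ for all $j\in H'$;
- every label occurs at least $N/(2k)$ times in $\sigma$;
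- $\frac1N\sum_{j\in H'}\min\{1,|\Theta y_j-\bar e_{\sigma_j}|\}\le\eta+L^{-2}$.

By (1) and Hoeffding's inequality, the correct candidate is accepted w.o.p., with $\sigma=z$.

Now fix any candidate and condition on the blocks before $H'$. The mean of $V_j$ given $x_j$ is additive, say $\phi'(z_j)+\psi'(u_j)$. Moreover, $V_j$ is within $\frac1{100}$ of this mean except with probability at most $1/N$.

Call $u$ *regular* if, for every $z$, the vector $\phi'(z)+\psi'(u)$ is within $\frac18$ of some $\bar e_{\pi(z,u)}$. If the irregular values have measure above $4kG/N$, the candidate is accepted with probability at most $e^{-2G}$. Otherwise, by the Chernoff bound and except with probability $e^{-2G}$, all but $CG$ entities of $H'$ have regular $u_j$ and $\sigma_j=\pi(z_j,u_j)$.

For regular $u$, the integer vector $e_{\pi(z,u)}-e_{\pi(z',u)}$ is within $\frac14$ of $\phi'(z)-\phi'(z')$. So it does not depend on $u$. If it is nonzero for some $z,z'$, these differences determine $\pi(\cdot,u)$, and $\pi$ depends on $z$ alone. Otherwise $\pi$ depends on $u$ alone.

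Take a union bound over the candidates. W.o.p., up to $CG$ exceptions, each accepted signature has one of two types:

- *Type I:* a function of $z_j$. By the second test, this function is a permutation.
- *Type II:* a function of $u_j$ that was fixed before $H'$ was drawn.

Define the overlap of two signatures as $\frac1N\sum_j\langle\bar e_{\sigma_j},\bar e_{\sigma'_j}\rangle$, and put $\epsilon=\sqrt{LG/N}$. Hoeffding's inequality and a union bound give two more facts w.o.p.:

- Signatures of different types have overlap at most $\epsilon$ in absolute value.
- By the third test, every accepted candidate of type I has $\operatorname{err}(\Theta)\le\eta+2L^{-2}$.

**Step 3: pruning.** Keep a maximal family of accepted candidates whose pairwise overlaps are at most $\epsilon$ in absolute value. It contains a candidate of type I, since otherwise the correct candidate could be added. We bound its size $M'$ by the tensor power argument of Welch [22].

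View a signature as the vector $f=(\bar e_{\sigma_j})_j\in\ell^2(H')^k$, so that $\frac12\le\|f\|^2\le1$. Let $\mathcal S$ consist of $k$ copies of the span of the left singular vectors of $K_{H'H}$ with singular value above $\frac1{10}$. Its dimension $R$ is at most $100kr$.

The vote vector $V$ is within $\frac1{10}$ of $\mathcal S$, and $f$ is within $\frac1{10}$ of $V$. So the projection of $f$ onto $\mathcal S$ has squared norm at least $\frac14$.

For an integer $t\ge1$, average $f^{\otimes t}(f^{\otimes t})^\top$ over the family. The result has squared Frobenius norm at most $1/M'+\epsilon^{2t}$. Its compression to the $t$-th symmetric power of $\mathcal S$ has trace at least $4^{-t}$. Hence
$$\frac1{M'}+\epsilon^{2t}\ge16^{-t}\binom{R+t-1}t^{-1}\ge\big(16e(1+R/t)\big)^{-t}.$$
Choose $t=\lceil LR\epsilon^2\rceil$. Then $\epsilon^2(1+R/t)=o(1)$, and so
$$M'\le2\big(16e(1+R/t)\big)^t.$$

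We have $LR\epsilon^2\le CGL^{-6}$. If $G\le L^3$, then $t=1$ and $M'=O(r)$, and we stop. Otherwise $\log M'+L^2\le2Lt+L^2\le G/2$. In that case we start a new round with the predictors of the kept candidates, and with $\eta$ increased by $2L^{-2}$. There are at most $2L$ rounds, so $\eta$ stays below $2\eta_0$.

**Step 4: the final vote.** Extend each of the $O(r)$ remaining signatures as follows. Give each $i\notin H'$ the label $a$ that maximizes $\sum_{j\in H':\,\sigma_j=a}W_{ij}$. Then relabel $H'$ by the same rule, using the new labels on $H$.

When true labels are used for voting, the right label wins by $N\Delta/k$ in expectation. By Hoeffding's inequality, w.o.p. it wins by at least $N\Delta/(2k)$ for every entity. A signature of type I now has only $O(L^3)$ errors, so its extension is exactly the true partition.

Finally, up to a permutation, signatures of type I agree with $z$ on a $1-o(1)$ fraction of $H'$. Those of type II agree on a $\frac1k+o(1)$ fraction under every permutation. Querying $C\log n$ random labels in $H'$ separates the two cases for all signatures at once, with probability $1-o(1)$. ∎

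### B.7 Proof of Theorem 1

Construct the features of Lemma 3 and the space of Lemma 5. Solve (7), and round it by Lemma 7 with the constant $\eta_0$ of Lemma 8. Then apply Lemma 8. The procedure uses $O(L)$ of the roughly $L^2$ available blocks, and every step takes polynomial time. ∎

## C Proofs for Additional Analysis

### C.1 Proof of Claim 1

Comparing with independent $\mathrm{Bernoulli}(1/2)$ affinities shows that the mutual information between $z$ and $W$ is at most $2n^2\Delta^2=o(n)$. By Fano's inequality for lists, a list of $\ell$ partitions succeeds with probability at most
$$\frac{2n^2\Delta^2+\log2}{n\log k-\log(k!\,\ell)}=o(1).\qquad∎$$

### C.2 Proof of Claim 2

Give each entity independent uniform labels $z^1,\dots,z^m$. Let $z=z^1$ and $u=(z^2,\dots,z^m)$. Take binary affinities, and let $g$ be
$$\frac12-\frac\Delta k+\Delta\sum_{l=2}^m\Big(\mathbf 1\{z^l=z'^l\}-\frac1k\Big),$$
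clipped to $[0,1-\Delta]$.

By Hoeffding's inequality, with probability $1-O(1/n)$ no pair is clipped. In that case the means are symmetric in the $m$ labelings. So the model is within $o(1)$ in total variation of one that is invariant under permuting these labelings.

With probability $1-o(1)$, the labelings induce $m$ distinct partitions. A list of size $m/2$ contains at most half of them. By symmetry, it contains the first with probability at most $\frac12+o(1)$. ∎

### C.3 Proof of Theorem 2

By Lemma 3, some predictor has error $o(1)$. Since $\mathbb Eyy^\top\preceq6\mathbf I$, a net of all predictors with a small constant mesh contains one of error at most $\eta_0$. This net has $e^{O(r)}$ elements. Apply Lemma 8 to it. ∎

### C.4 Proof of Theorem 3

**The models.** Let $D=\lceil n^{2\alpha_k+\varepsilon}\rceil$. Then $\Delta^2D\le2n^{-\varepsilon}$, and in particular $D=o(n)$. Write $\operatorname{clip}$ for truncation to $[-\frac14,\frac14]$. Affinities are binary in both models.

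Under $\mathbb P$, the $u_i$ are standard Gaussian in $\mathbb R^{D-k+1}$, and
$$g(u,u')=\tfrac12-\tfrac\Delta k+\operatorname{clip}\big(\tfrac\Delta k\langle u,u'\rangle\big).$$
Put $s_i=(\chi_a(z_i))_{a<k}$, and let $w_i=O(s_i,u_i)\in\mathbb R^D$ for one Haar orthogonal matrix $O$.

Under $\mathbb Q$, the $w_i$ are standard Gaussian in $\mathbb R^D$, and the means are $\frac12+\operatorname{clip}(\frac\Delta k\langle w_i,w_j\rangle)$.

By Bernstein's inequality for sums of products of Gaussians, in either model no pair is clipped except with probability $e^{-cn^\varepsilon}$. When no pair is clipped, both models have means $\frac12+\frac\Delta k\langle w_i,w_j\rangle$.

**Part (a).** Run the algorithm. Discard any partition that does not have $k$ classes, each of size within $n^{2/3}$ of $n/k$. For each remaining labeling $\hat z$, compute
$$T(\hat z)=\frac k{\Delta n^2}\sum_{i\ne j}(W_{ij}-\tfrac12)\,\Upsilon(\hat z_i,\hat z_j).$$
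The matrix $W$ is within $O(\sqrt nL)$ of its conditional mean in operator norm. So in both models, with probability $1-o(1)$ and uniformly in $\hat z$,
$$T(\hat z)=k\sum_{a=1}^k\Big|\frac1n\sum_i\big(\mathbf 1\{\hat z_i=a\}-\tfrac1k\big)w_i\Big|^2+o(1).$$
Under $\mathbb P$, the true labels give $T\ge k-1-o(1)$.

Under $\mathbb Q$, let $\gamma$ be a standard normal variable and choose $b$ with $\Pr\{\gamma>b\}=1/k$. For any unit vector $v$,
$$\frac1n\sum_{i:\hat z_i=a}\langle v,w_i\rangle\le\frac1n\sum_i(\langle v,w_i\rangle-b)_++\frac bk+o(1).$$
By symmetrization and contraction, the average on the right is within $O_{\mathbb Q}(\sqrt{D/n})$ of its mean, uniformly in $v$. So the right side is $\rho+o(1)$, where $\rho=\mathbb E[\gamma\mathbf 1\{\gamma>b\}]$. Also $|\frac1n\sum_iw_i|=o(1)$.

Cauchy–Schwarz gives the strict inequality $\rho^2<(k-1)/k^2$. Thus every remaining $\hat z$ has $T\le k^2\rho^2+o(1)$, and $k^2\rho^2<k-1$. Thresholding the largest value of $T$ gives the test.

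**Part (b).** Let $t=2\lfloor n^{\varepsilon/2}\rfloor$. We first consider polynomials $R$ of degree at most $t$ in $(w_i)$.

Let $a_j$ be the expectation of the normalized Hermite tensor of order $j$ at $s_1$. Cramér's bound $|h_j(x)|\le1.09\,e^{x^2/4}$ for normalized Hermite polynomials gives $\|a_j\|_F^2\le C^j$. The vector $s_1$ has mean zero and identity covariance, and it is symmetric when $k=2$. Hence $a_j=0$ for $1\le j<1/\alpha_k$.

Let $V,V'$ be independent copies of the first $k-1$ columns of $O$. Expanding in the Hermite basis of $\mathbb Q$ gives
$$\sup_R\frac{(\mathbb E_{\mathbb P}R-\mathbb E_{\mathbb Q}R)^2}{\operatorname{Var}_{\mathbb Q}R}=\mathbb E\sum_{1\le j_1+\dots+j_n\le t}\ \prod_{i=1}^n\big\langle a_{j_i},(V^\top V')^{\otimes j_i}a_{j_i}\big\rangle.$$
Each entry of $V^\top V'$ is distributed as a coordinate of a uniform unit vector. So $\mathbb E\|V^\top V'\|^j\le(Ct/D)^{j/2}$ for $j\le t$. The supremum is therefore at most
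$$\Big(1+\sum_{j\ge1/\alpha_k}(Ct/D)^{j/2}\Big)^n-1=o(1), \tag{19}$$
because $n(t/D)^{1/(2\alpha_k)}\le Cn^{-\varepsilon/(4\alpha_k)}$.

Now let $F$ be a polynomial in $W$ of degree at most $t/2$. We may take it to be multilinear, with $\mathbb E_{\mathbb Q}F=0$ and $\mathbb E_{\mathbb Q}F^2=1$. Define
$$R(w)=F\big((\tfrac12+\tfrac\Delta k\langle w_i,w_j\rangle)_{i<j}\big).$$
This has degree at most $t$. When no pair is clipped, it equals the conditional mean of $F$ given the latent variables.

It remains to bound the effect of clipping. For some $w$ we have $\mathbb E_{\mathbb Q}[F^2\mid w]\le1$. The conditional law is a product of Bernoulli laws with means in $[\frac14,\frac34]$. Expanding $F$ in its orthonormal basis shows that the coefficients of $F$ have absolute sum $n^{O(t)}$.

Gaussian moment bounds then show that $F$ and $R$ have fourth moments $n^{O(t)}$ in both models. By Cauchy–Schwarz, the clipping event contributes at most $n^{O(t)}e^{-cn^\varepsilon}=o(1)$ to their first and second moments. Therefore
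$$\mathbb E_{\mathbb P}F=\mathbb E_{\mathbb P}R+o(1),\qquad\mathbb E_{\mathbb Q}R=o(1),\qquad\mathbb E_{\mathbb Q}R^2\le1+o(1).$$
By (19), $\mathbb E_{\mathbb P}F=o(1)$. ∎
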